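# Stochastic Finite Automata and the Sample of Empty Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera and Oncina proved that polynomially many examples do not suffice to identify stochastic deterministic finite automata. We give a proof of a few lines, which uses two automata with one state each and looks at the answer of the learner on a single sample. A second short argument recovers their quantitative bounds for arbitrary representation classes. We also show that the theorem persists when all probabilities belong to $\{0,\frac12,1\}$.

## 1 Introduction

Stochastic deterministic finite automata (SDFA) can be identified in the limit with probability one [CO94]. The main theorem of de la Higuera and Oncina [dlHO04, theorem 2] is that this cannot be done from a number of examples polynomial in the size of the target.

Theirs is the only proof we know in print. It takes exponentially many targets, sorts the samples into classes of equally probable sequences, and finds by counting a target that the learner seldom returns in any class. The textbook alternative is the two-point method of Le Cam [LeC73], which bounds the distance between two distributions of samples and deduces a bound on every test. We use a degenerate case of that method, in which one target can produce only one sample, so that both steps disappear. The idea of hiding a difference in a rare event is not ours: it gives a lower bound for PAC-learning in [BEHW89], and Clark and Thollard [CT04] argue in a similar spirit about approximating SDFA.

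Section 2 fixes the notations. Section 3 contains the whole proof of the theorem. In section 4, which that proof does not need, we recover the more general bounds of [dlHO04] and remove the assumption that probabilities are written in binary. Section 5 concludes. No outside result is used in any proof.

## 2 Notations and definitions

We fix a finite alphabet $\Sigma$ containing a letter $a$. The empty string is $\lambda$, and logarithms are in base 2. A *stochastic language* $L$ is a probability distribution $p_L$ on $\Sigma^*$.

**Definition 1.** *An* SDFA *consists of a finite set of states $Q$, an initial state $q_0$, a transition function $Q\times\Sigma\to Q$, and non-negative rationals $\pi(q)$ and $\pi(q,b)$ such that $\pi(q)+\sum_{b\in\Sigma}\pi(q,b)=1$ for each state $q$.*

A string is generated by starting in $q_0$. In state $q$ the automaton either stops, with probability $\pi(q)$, or writes a letter $b$ and follows the corresponding transition, with probability $\pi(q,b)$. We require that it stop with probability 1. The resulting distributions are the *stochastic deterministic regular languages* (SDRL). Unnormalised weights are also allowed in [dlHO04]; the proofs below apply unchanged under that convention.

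As in [dlHO04], the size of an SDFA is the number of bits needed to write it, with numerators and denominators in binary. We write $\|r(L)\|$ for the size of a smallest representation of $L$.

Examples are drawn independently from the target $L$, and $s_m$ is the sequence of the first $m$ of them. A *learner* $\phi$ maps samples to representations. It is *right* on a sample if its answer represents exactly the target.

## 3 About identification from polynomially many examples

The criterion is that of [dlHO04, definition 5].

**Definition 2 (Strong polynomial identification).** *A class of stochastic languages is* strongly polynomially learnable with probability 1 *if there are a learner $\phi$ and a polynomial $q$ such that, for every target $L$ in the class and every $\delta>0$ (which $\phi$ may be told):*

1. *with probability 1, $\phi$ is right on all but finitely many $s_m$;*
2. *$\phi$ runs in time polynomial in $\frac1\delta$ and the size of the sample;*
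3. *whenever $m\ge q(\|r(L)\|,\frac1\delta)$, $\phi$ is right on $s_m$ with probability at least $1-\delta$.*

For a rational $0\le\epsilon<1$, let $A_\epsilon$ be the SDFA with one state, which loops on $a$ with probability $\epsilon$ and otherwise stops. It generates a non-empty string with probability $\epsilon$, so different values of $\epsilon$ give different languages.

**Proposition 1.** *For every learner $\phi$, every $m$ and every rational $0<\epsilon<1$, there is a target among $A_0$ and $A_\epsilon$ for which $\phi$ is right on $s_m$ with probability at most $m\epsilon$.*

*Proof.* The answer of $\phi$ on the sample of $m$ empty strings is wrong for at least one of the two targets. For that target, $\phi$ can be right only if one of the $m$ examples is non-empty, which has probability at most $m\epsilon$. □

**Theorem 1 ([dlHO04]).** SDRL, *represented by* SDFA, *are not strongly polynomially learnable with probability 1.*

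*Proof.* Given $\phi$ and $q$, take $\delta=\frac13$ and $\epsilon=1/m^2$. Both $A_0$ and $A_\epsilon$ have size $O(\log m)$, so for large $m$ both of their languages satisfy $m\ge q(\|r(L)\|,3)$. Condition 3 then demands success with probability at least $\frac23$ for both, whereas proposition 1 allows at most $\frac1m$ for one of them. □

Only condition 3 has been used, so unlimited computing time does not help, and any fixed $\delta<1$ would do. The bound is exponential: for each $k\ge1$, some one-state target of size $O(k)$ is identified from $2^k$ examples with probability at most $2^{-k}$.

The theorem also holds for randomised learners. For each value of the random bits, proposition 1 bounds the sum of the two success probabilities by $1+\frac1m$. The same bound holds on average, and it is less than $\frac43$ when $m>3$.

## 4 Other representations

The size of $A_\epsilon$ was measured in binary. We now give two ways of dispensing with this. Both generate the samples of all the targets from the same random numbers. Both cover randomised learners, by also using the same random bits for all the targets.

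### 4.1 Arbitrary representation classes

On the way to their theorem, de la Higuera and Oncina bound the probability of success on any $n$ distributions over two strings [dlHO04, proposition 1]. Their bound follows from the fact that $j$ points cut an interval into at most $j+1$ pieces. We obtain it in a slightly stronger form: it bounds the probability of being right even once, rather than at each sample size separately.

The coupling of coins used below is classical [Lin92]. Counting the distinct outcomes of a coupling is the principle of a general inequality of Makur and Singh [MS23, theorem 4].

**Proposition 2.** *Let $x\neq y$ be strings, let $p_1,\dots,p_n\in[0,1]$ be distinct, and let $L_i$ give probability $p_i$ to $x$ and $1-p_i$ to $y$. For every representation class, every learner $\phi$ and every $m$, there is a target $L_i$ for which*
$$\Pr(\phi\text{ is right on at least one of }s_0,\dots,s_m)\le\frac{(m+1)(m+2)}{2n}.$$

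*Proof.* Draw $u_1,\dots,u_m$ independently and uniformly in $[0,1)$. Let the $t$-th example for $L_i$ be $x$ if $u_t<p_i$, and $y$ otherwise; each target thus receives a correctly distributed sample. As $p_i$ increases, examples can only change from $y$ to $x$, so the $n$ targets receive at most $j+1$ different samples of length $j$. The answer on one sample is right for at most one target. Hence, whatever the $u_t$, the number of targets for which $\phi$ is right at least once is at most $\sum_{j=0}^m(j+1)=\frac{(m+1)(m+2)}2$. Taking expectations, the $n$ probabilities in the statement sum to at most this number. □

For the single length $m$, the same proof gives the bound $\frac{m+1}n$. We also recover [dlHO04, corollary 2]:

**Corollary 1.** *For all polynomials $p$ and $q$ there is a constant $k$ with the following property. Let $n\ge4$, and let $L_1,\dots,L_n$ be as above, with $\|r(L_i)\|\le p(\log n)$. Then for every learner there is a target $L_i$ for which, at each sample length up to $q(\|r(L_i)\|)$, the learner is right with probability at most $\frac{\log^{2k}n}{n}$.*

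*Proof.* Choose $k\ge1$ such that $q(z)+2\le\log^k n$ whenever $n\ge4$ and $0\le z\le p(\log n)$. Apply proposition 2 with $m=\lfloor\log^k n\rfloor-2$. □

### 4.2 A fixed set of probabilities

In [dlHO04] the negative result is attributed to the encoding of the probabilities. As a remedy the authors propose $K$-SDFA, whose probabilities all lie in $\{\frac iK:0\le i\le K\}$. However, a rare event can also be produced by a chain of states, much as in the lock automata of Angluin [Ang81]. Here we assume only that, for fixed $K$ and $\Sigma$, the size of a $K$-SDFA is polynomial in its number of states.

**Theorem 2.** *For each $K\ge2$, the languages of $K$-*SDFA *are not strongly polynomially learnable with probability 1.*

*Proof.* Let $B_k$ have states $q_0,\dots,q_k$. In $q_i$ with $i<k$, it writes $a$ and moves to $q_{i+1}$ with probability $\frac1K$, and otherwise stops. In $q_k$ it stops. Thus $B_k$ generates $a^{\min(G,k)}$, where $G$ is a random integer with $\Pr(G\ge j)=K^{-j}$ for all $j\geq 0$.

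Let $m=K^{k-1}$, and generate samples for the two different targets $B_k$ and $B_{k+1}$ from the same $m$ independent copies of $G$. The samples differ only if some copy exceeds $k$, which has probability at most $mK^{-k-1}\le\frac14$. When they agree, the learner is right for at most one target. So the two success probabilities sum to at most $\frac54$. Both automata have size polynomial in $k$, so for large $k$ condition 3 with $\delta=\frac13$ demands a sum of at least $\frac43$. □

## 5 Open questions and conclusions

Strong polynomial identification of SDFA already fails with one state and one letter, and a single sample shows it. If more states are allowed, it fails with fair coins alone.

The pairs of targets in theorems 1 and 2 are exponentially close in the $L_1$ and $L_2$ norms. Our arguments therefore say nothing about the conjecture of [dlHO04] that $K$-SDFA are PAC-learnable for these norms. For exact identification, they show that a positive result must exclude both rare transitions and rarely visited states. One may ask which restrictions of this kind are the weakest that suffice.
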